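# Rate-optimal regularization of the inverse acoustic problem for white Gaussian sources in arbitrary independent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Bayesian criteria of Pereira, Antoni and Leclère select the Tikhonov parameter from a model of the source and a model of the noise. This paper determines how well it can be selected without the second model. The source is white and Gaussian with unknown energy, and the noise is independent of it but otherwise arbitrary. A reconstruction is scored by the projection of the true source on its direction, in units of the source standard deviation. For every array whose squared singular values occupy $L\ge2$ octaves, and any number of snapshots, the minimax expected loss against the parameter chosen with knowledge of the source is of order $\sqrt{\ln L}$. This order is attained by minimizing the norm of the solution divided by the trace of its resolution matrix. By contrast, when the singular values decay geometrically, an exponentially weak disturbance brings the Bayesian criteria and generalized cross validation down to chance level.

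**Keywords:** Inverse problems, Tikhonov regularization, empirical Bayes, unknown noise covariance, minimax lower bounds, acoustical holography.

## 1. Introduction

Reconstructing a sound source from array measurements is ill-posed, and the result depends critically on a regularization parameter. Pereira, Antoni and Leclère [1], building on Refs. [2, 3], estimate this parameter within a Gaussian model. In their simulations it performs nearly as well as the best parameter computed from the true source. It is also more reliable than generalized cross validation (GCV) [4] and the L-curve.

Their method needs the spatial correlation of the source and that of the noise, and they leave the influence of these choices to future work. The noise is particularly hard to specify, since it may include reflections, flow noise and other machines. Unspecified noise correlation is known to defeat several common rules [5].

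Existing guarantees that do not use the noise level typically restrict the noise in another way, in order to escape Bakushinskii's impossibility theorem [6]. Jahn [7] assumes white noise, and Kindermann and Neubauer [8] constrain its spectrum. Bauer and Reiß [9] average over a Gaussian source, as is done here. They obtain the best spectral cut-off error up to a constant factor, assuming that bias and noise variance vary geometrically along the cut-offs.

The closest results are those of Kneip [10] and of Bellec and Yang [11]. After exchanging source and noise, they cover a white source in arbitrary independent noise, provided that the source energy is known. Kneip's remainder grows with the total error, and can exceed all the recoverable energy. Bellec and Yang obtain a constant remainder for a mixture of Tikhonov solutions, compared with the best fixed parameter. Here neither energy is known, a single parameter is selected, and the comparison is with the best parameter for each realization, as in Ref. [1].

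The results below assume a white Gaussian source and independent noise, unless stated otherwise.

- A one-dimensional criterion loses on average at most a constant times $\sqrt{\ln(1+L)}$ in the scale-free score of section 2.2. The number $L$ is at most logarithmic in the condition number. On every array with $L\ge2$, no estimator has a smaller worst-case order.
- For Gaussian sources whose modal energies vary by a factor $\theta$, the guarantee persists with a factor $1/\theta$, a larger remainder and logarithmically many snapshots. No parameter choice rule improves this factor for all arrays.
- Given a bound $\nu$ on the noise-to-signal ratio, a rescaled solution asymptotically achieves the fraction $1-\nu^2/(2+\nu)^2$ of the benchmark's error reduction. This constant is optimal.
- The Bayesian criteria can be driven to chance level by noise in one mode near the geometric mean of the singular values. When their model is exact, their advantage over the new criterion is asymptotically at most one modal energy on average.

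Section 2 sets up the problem. Section 3 gives the criterion, section 4 treats amplitudes, section 5 gives the lower bounds, and section 6 compares with existing criteria. Proofs are in the appendices.

## 2. The inverse problem and its benchmark

### 2.1. General statement

The columns of $\mathbf p=\mathbf H\mathbf c+\mathbf n$ are $N$ snapshots of $M$ microphones. The matrix $\mathbf H\in\mathbb C^{M\times K}$ has rank $M$ and singular value decomposition $\mathbf U\,\mathrm{diag}(s_k)\mathbf V^H$, with $s_1\ge\dots\ge s_M$. Any assumed correlation matrices are absorbed into $\mathbf H$, as in Eq. (13) of Ref. [1]. Norms are Frobenius norms, and $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}\,\mathrm{Trace}(\mathbf a^H\mathbf b)$. The letter $C$ denotes positive absolute constants.

Put $\lambda_k=s_k^2$ and

$$\mathbf x=\mathrm{diag}(1/s_k)\mathbf U^H\mathbf p=\mathbf a+\mathbf e,\qquad \mathbf a=\mathbf V^H\mathbf c .$$

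The rows of $\mathbf x$ and $\mathbf e$ are written $\mathbf x_k$ and $\mathbf e_k$. The Tikhonov solution with parameter $t$, denoted $\eta^2$ in Ref. [1], is

$$\hat{\mathbf c}_t=\mathbf V\mathbf F_t\mathbf x,\qquad \mathbf F_t=\mathrm{diag}(f_k(t)),\qquad f_k(t)=\frac{\lambda_k}{\lambda_k+t}.$$

The trace of its resolution matrix, summed over snapshots, is $D(t)=N\sum_kf_k(t)$.

Let $t_1=\lambda_1$, and let $t_{i+1}$ be the largest $\lambda_k$ strictly below $t_i/2$, as long as one exists. The length $L$ of this sequence is called the *number of occupied octaves*. It satisfies

$$L\le\min\{M,\ 1+2\log_2(s_1/s_M)\}.$$

### 2.2. Assumptions and score

**(A)** The source snapshots are independent copies of a centred circular complex Gaussian vector. Each column of $\mathbf a$ has covariance $\alpha^2\boldsymbol\Sigma$, where $1\le\Sigma_{kk}\le\theta$. The largest eigenvalue of $\boldsymbol\Sigma$ is $\omega$.

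**(B)** The matrix $\mathbf n$ is independent of $\mathbf c$.

The noise may thus be coloured, non-Gaussian, non-stationary or deterministic. The source is *white* if its covariance is $\alpha^2\mathbf I$. This is the prior used in the computations of Ref. [1], and it gives $\theta=\omega=1$.

The *score* of a reconstruction $\tilde{\mathbf c}$ is

$$S(\tilde{\mathbf c})=\frac{\langle\tilde{\mathbf c},\mathbf c\rangle}{\alpha\|\tilde{\mathbf c}\|},\qquad S(\mathbf 0)=0 .$$

It equals the correlation with the true source multiplied by $\|\mathbf c\|/\alpha$. It is related to the squared error by

$$\min_{\gamma\ge0}\|\gamma\tilde{\mathbf c}-\mathbf c\|^2=\|\mathbf c\|^2-\alpha^2S(\tilde{\mathbf c})_+^2. \tag{1}$$

The squared score therefore counts the modal energies recovered. For a white source, a blind guess has a score of magnitude about 1, while exact recovery of $d$ modes gives about $\sqrt{Nd}$.

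Write $S_t=S(\hat{\mathbf c}_t)$. Quantities that do not depend on the scale of $\mathbf F_t$ extend continuously to $t=\infty$, which corresponds to beamforming. The benchmark is

$$S^*=\max_{0\le t\le\infty}S_t .$$

By Eq. (1), this is the benchmark of Eq. (43) in Ref. [1], strengthened by allowing an optimal gain. A *parameter choice rule* is any measurable map from the data to $[0,\infty]$.

## 3. Regularization without a noise model

### 3.1. The criterion

When $\theta=1$, the mean of $\langle\hat{\mathbf c}_t,\mathbf c\rangle$ given the noise is $\alpha^2D(t)$, whatever that noise is. The norm $\|\hat{\mathbf c}_t\|$ is observed. This suggests estimating $S_t$ by

$$Q(t)=\alpha D(t)/\|\hat{\mathbf c}_t\| .$$

The maximizer of $Q$ does not depend on $\alpha$. The proposed rule is therefore

$$\hat t=\operatorname*{Argmin}_{0\le t\le\infty}\ \frac{\|\hat{\mathbf c}_t\|}{\sum_kf_k(t)}, \tag{2}$$

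with ties resolved in favour of the smallest value.

**Proposition 1.** *Assume (A), (B) and $N\ge24\ln\omega$. Then*

$$\mathbb E\big(S^*/\theta-S_{\hat t}\big)_+\le C\sqrt{\omega\ln(1+L)}. \tag{3}$$

*In particular, for a white source and every $N\ge1$,*

$$\mathbb E\,(S^*-S_{\hat t})\le C\sqrt{\ln(1+L)}. \tag{4}$$

PROOF: see Appendix A.

The bound (4) does not depend on $N$ or on the noise. It grows at most like the square root of the iterated logarithm of the condition number, whereas $S^*$ can be of order $\sqrt{MN}$.

### 3.2. Properties

1. *Relation to earlier criteria.* Rule (2) is GCV [4] with source and noise interchanged, through $s_k\mapsto1/s_k$ and $t\mapsto1/t$. It also follows Capon's principle [12] of minimizing output power at fixed gain, with the gain averaged over the modes.

2. *Stability.* Comparing $\hat t$ with $t=\infty$ in Eq. (2) gives, for all data,
$$\|\hat{\mathbf c}_{\hat t}\|\le\frac{Ms_1\|\mathbf p\|}{\sum_k\lambda_k}\le\frac{M\|\mathbf p\|}{s_1}.$$
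The last bound does not involve the small singular values.

3. *Sparse sources.* For coaxial rings of $M$ equally spaced microphones and $M$ equally spaced candidate sources, $\mathbf H$ is circulant and $\mathbf V$ can be taken as the Fourier matrix. Every nonzero diagonal source covariance then has $\theta=1$ and $\omega\le M$. Thus Eq. (3) covers any set of incoherent Gaussian monopoles on the ring once $N\ge24\ln M$.

## 4. Recovering the amplitude from an energy balance

The score ignores the overall amplitude. To estimate it, fix weights $w_k\ge0$ with unit sum, and define

$$\bar A=\frac1N\sum_kw_k\|\mathbf x_k\|^2,\qquad \nu_w=\frac1{N\alpha^2}\sum_kw_k\|\mathbf e_k\|^2 .$$

For $w_k\propto\lambda_k$, the quantity $\nu_w$ is the noise-to-signal ratio over the array. Given a fixed bound $\nu$ on it, put

$$\tilde{\mathbf c}=\frac{2\bar A}{2+\nu}\,\frac{D(\hat t)}{\|\hat{\mathbf c}_{\hat t}\|^2}\,\hat{\mathbf c}_{\hat t}.$$

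**Proposition 2.** *Consider a sequence of problems with white sources satisfying (B). Suppose that $\max_kw_k/N\to0$, that $\nu_w\le\nu+o_P(1)$, and that $S^*/\sqrt{\ln(1+L)}\to\infty$ in probability. Then*

$$\|\mathbf c\|^2-\|\tilde{\mathbf c}-\mathbf c\|^2\ge\Big(1-\frac{\nu^2}{(2+\nu)^2}-o_P(1)\Big)\alpha^2(S^*)^2. \tag{5}$$

*For every fixed array and weights, with $N\to\infty$, no estimator satisfies Eq. (5) with a larger constant for all such problems.*

PROOF: see Appendix B.

At 6 dB, the lowest signal-to-noise ratio (SNR) simulated in Ref. [1], the constant exceeds $0.987$. A single snapshot is covered by spreading the weights over a growing number of modes.

## 5. How much better could any method do?

**Proposition 3.**

*(a) For every array, every $N$ and a white source, there is a noise law satisfying (B) under which every estimator $\tilde{\mathbf c}$ has*

$$\mathbb E\,(S^*-S(\tilde{\mathbf c}))\ge C^{-1}\sqrt{\ln L}.$$

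*The estimator may know $\alpha$ and the noise law.*

*(b) Fix $N$ and any $L$ above an absolute constant. There are arrays with $L$ occupied octaves, a white source and independent centred Gaussian noise for which the same lower bound holds for every parameter choice rule, while the SNR and $\mathbb ES^*$ are both arbitrarily large.*

*(c) For every $\theta>1$ and $\varepsilon>0$, there are an array and finitely many models satisfying (A) and (B) with the following property. In each model $\mathbb ES^*$ grows like $\sqrt N$. For large $N$, every parameter choice rule has expected score at most $(1/\theta+\varepsilon)\,\mathbb ES^*$ in one of them.*

PROOF: see Appendix C.

Part (a) and Eq. (4) give, for a white source and **every array with $L\ge2$**,

$$C^{-1}\sqrt{\ln L}\ \le\ \inf_{\tilde{\mathbf c}}\ \sup_{\alpha,\ \text{noise}}\ \mathbb E\,(S^*-S(\tilde{\mathbf c}))\ \le\ C\sqrt{\ln L}.$$

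The example in part (a) uses overwhelming noise. Part (b) shows that, for parameter choice, the loss also occurs with informative measurements. Part (c) shows that the factor $1/\theta$ in Eq. (3) is optimal.

Assumption (B) cannot be removed either, by an argument in the manner of Ref. [6]. Take $K=M$, a white source, and two equal blocks of modes with $\lambda_k=1$ and $\lambda_k=1/\Lambda$. Compare noiseless data with data in which the error reverses the sign of the second block. Both have the same law.

For given data, the two scores of any estimator sum to at most $2\|\mathbf x'\|/\alpha$, where $\mathbf x'$ is the first block. As $\Lambda\to\infty$, the two benchmarks sum to $(\|\mathbf x\|+\|\mathbf x'\|)/\alpha$. One expected loss is therefore of order $\sqrt{MN}$, although $L=2$.

## 6. Comparison with the Bayesian criteria and GCV

### 6.1. Case 1: the noise model is wrong

Minimizing the criterion $\mathbf J_{\rm Joint}$ of Ref. [1] is equivalent to minimizing

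$$\Psi(t)=\prod_k(\lambda_k+t)^{1/M}\sum_kf_k(t)\|\mathbf x_k\|^2 .$$

The second criterion, $\mathbf J_{\rm MAP}$, adds a strictly increasing function to $\mathbf J_{\rm Joint}$, so it never selects a larger parameter. All minima below are global on $[0,\infty]$. Let $\lambda_g=(\prod_k\lambda_k)^{1/M}$.

**Proposition 4.**

*(a) For all data, the solution selected by $\mathbf J_{\rm Joint}$ has squared norm at most $\|\mathbf p\|^2/\lambda_g$.*

*(b) Suppose that $\lambda_l\ge4\lambda_g$, and put $B=10M^{3/2}N^{1/2}$. Let the source be white, and let every noise snapshot equal $B\alpha s_l\mathbf u_l$, where $\mathbf u_l$ is column $l$ of $\mathbf U$. Then $\mathbf J_{\rm Joint}$, $\mathbf J_{\rm MAP}$ and GCV each have expected score below 1. Rule (2) satisfies*

$$\mathbb ES_{\hat t}\ge\sqrt{Nd/6}-C\sqrt{\ln(1+L)},\qquad d=\#\{k:\lambda_k\ge B\lambda_l\}.$$

PROOF: see Appendix D.

Part (a) gives one reason for the stability observed in Ref. [1]: the amplification is limited by the geometric mean of the spectrum. Part (b) shows that this protection can be insufficient.

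For example, take $\lambda_k=q^k$ with $0<q<1$, fix $N$, and let $M$ grow. One may choose $l=M/2-O(1)$, and then $d=M/2-O(\ln M)$. The SNR is at least $\lambda_1/(B^2\lambda_l)$, which grows exponentially in $M$. The three existing criteria stay at chance level, while rule (2) has an expected score of the largest possible order, $\sqrt{MN}$.

### 6.2. Case 2: the noise model is right

Let the source be white, and let the noise be independent white Gaussian noise of variance $\beta^2>0$. The posterior mean of $\mathbf c$ is $\hat{\mathbf c}_{t_\circ}$, with $t_\circ=\beta^2/\alpha^2$. Put $T_t=\mathbb E(S_t\mid\mathbf p)$. By the Cauchy–Schwarz inequality, no estimator has a conditional expected score above $T_{t_\circ}=\|\hat{\mathbf c}_{t_\circ}\|/\alpha$.

**Proposition 5.** *In this model, fix an array with at least two distinct singular values and let $N\to\infty$. Then $T_{t_\circ}^2-T_{\hat t}^2$ converges in distribution to $r\chi_1^2$, with $0<r<1$.*

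PROOF: see Appendix E.

In the limit, rule (2) thus gives up less than one modal energy on average, out of about $N\sum_kf_k(t_\circ)$.

## 7. Conclusion

For a white Gaussian source in independent noise, the regularization parameter can be chosen without a noise model. The minimax loss in score has order $\sqrt{\ln L}$ on every array with $L\ge2$, and rule (2) attains it at the same computational cost as the Bayesian criteria.

The absolute constants have not been optimized, and no experiments are reported. The guarantee does not cover source-dependent errors, such as the multiplicative noise simulated in Ref. [1]. It also weakens for sources with very unequal modal energies. Section 5 shows that neither restriction can be removed in general.

## Appendix A. Proof of Proposition 1

Two standard inequalities are used in the appendices [13]. Here $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

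- *Bernstein.* For independent standard exponentials $E_m$, real $\mu_m$ and $q\ge1$,
$$\Big\|\sum\mu_m(E_m-1)\Big\|_q\le C\Big(\sqrt{q\textstyle\sum\mu_m^2}+q\max|\mu_m|\Big).$$
- *Sudakov.* If $X_1,\dots,X_n$ are centred and jointly Gaussian, with $\mathbb E(X_i-X_j)^2\ge\epsilon^2$ for $i\ne j$, then $\mathbb E\max X_i\ge C^{-1}\epsilon\sqrt{\ln n}$.

Take $\alpha=1$ and condition on $\mathbf e$. For $h\in\mathbb R^M$, define

$$W(h)=\langle\mathrm{diag}(h)\mathbf x,\mathbf a\rangle-N\sum_kh_k\Sigma_{kk},\qquad Z=\sup_{0<t<\infty}\frac{|W(f(t))|}{\|\mathbf F_t\mathbf x\|}.$$

Since $1\le\Sigma_{kk}\le\theta$, for all $t\in[0,\infty]$,

$$Q(t)-Z\le S_t\le\theta Q(t)+Z. \tag{A.1}$$

As $\hat t$ maximizes $Q$, this gives $S^*/\theta-S_{\hat t}\le2Z$. It suffices to prove

$$\mathbb EZ\le C\sqrt{\omega\ln(1+L)}. \tag{A.2}$$

*Step 1: reduction to $L$ parameters.* For $1\le i\le L$ and integers $r\ge0$, define vectors $h^\pm_{i,r}$ by

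$$(h^+_{i,r})_k=f_k(t_i)(1-f_k(t_i))^r\,1_{\{\lambda_k\ge t_i/2\}},\qquad (h^-_{i,r})_k=f_k(t_i)^{r+1}\,1_{\{\lambda_k\le t_i\}}.$$

Both lie entrywise between $0$ and $(2/3)^rf(t_i)$.

Let $t_{i+1}\le t\le t_i$. Each $\lambda_k$ is either at least $t_i/2$ or at most $t_{i+1}$, and not both. Summing geometric series gives

$$f(t)=\sum_{r\ge0}\Big(1-\frac t{t_i}\Big)^rh^+_{i,r}+\frac{t_{i+1}}t\sum_{r\ge0}\Big(1-\frac{t_{i+1}}t\Big)^rh^-_{i+1,r}.$$

For $t\ge t_1$ only the second series is present, with $i=0$. For $t\le t_L$ only the first is present, with $i=L$.

Since $f_k(t)$ decreases and $tf_k(t)$ increases,

$$\|\mathbf F_t\mathbf x\|\ge\|\mathbf F_{t_i}\mathbf x\|,\qquad \|\mathbf F_t\mathbf x\|\ge\frac{t_{i+1}}t\|\mathbf F_{t_{i+1}}\mathbf x\|.$$

By linearity of $W$,

$$Z\le2\max_{i\le L}\frac{Y_i}{R_i},\qquad Y_i=\sum_{r\ge0}\big(|W(h^+_{i,r})|+|W(h^-_{i,r})|\big),\qquad R_i=\|\mathbf F_{t_i}\mathbf x\|. \tag{A.3}$$

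*Step 2: the numerators.* Put

$$v_i=\sum_kf_k(t_i)^2\Sigma_{kk},\qquad \sigma_i^2=\mathbb ER_i^2=Nv_i+\|\mathbf F_{t_i}\mathbf e\|^2,$$

$$\ell_i=\min(\omega,v_i),\qquad b_i=N\max\{1,i/(4\omega)\}.$$

At least $i$ modes have $f_k(t_i)\ge1/2$. Hence $v_i\ge i/4$ and $\sigma_i^2\ge b_i\ell_i$. Comparison with an integral and the condition $N\ge24\ln\omega$ give

$$\sum_{i\ge1}e^{-b_i/24}\le4\omega e^{-N/24}(1+24/N)\le100. \tag{A.4}$$

The sequence $b_i$ is nondecreasing and at least 1. Thus $ie^{-b_i/24}\le100$, which implies $\ln(1+i)\le6b_i$.

Let $0\le h\le f(t_i)$. The eigenvalues $\mu_m$ of $\boldsymbol\Sigma^{1/2}\mathrm{diag}(h)\boldsymbol\Sigma^{1/2}$ satisfy $\sum\mu_m^2\le\omega v_i$ and $\max\mu_m\le\omega$. Therefore $\max\mu_m\le\sqrt{\omega\ell_i}$.

The variable $W(h)$ is a sum of $N$ independent copies of $\sum\mu_m(E_m-1)$, plus the Gaussian variable $\langle\mathrm{diag}(h)\mathbf e,\mathbf a\rangle$. The latter has variance at most $\omega\sigma_i^2/2$. Apply Bernstein's inequality with $h=(3/2)^rh^\pm_{i,r}$ and sum over $r$ to obtain

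$$\|Y_i/\sigma_i\|_q\le C\sqrt\omega\,\big(\sqrt q+q/\sqrt{b_i}\big). \tag{A.5}$$

Now use Markov's inequality with $q=2\ln(1+i)+u$, for $u\ge1$. Outside an event of probability $e^{-u}(1+i)^{-2}$,

$$Y_i/\sigma_i\le C\sqrt\omega\,\big(\sqrt{\ln(1+L)}+u\big).$$

A union bound and integration in $u$ yield

$$\mathbb E\max_iY_i/\sigma_i\le C\sqrt{\omega\ln(1+L)}. \tag{A.6}$$

*Step 3: the denominators.* Regard $\mathbf F_{t_i}\mathbf x$ as a Gaussian vector. Its covariance eigenvalues $\gamma_m$ are at most $\ell_i$. If $\zeta_m$ are the coordinates of its mean in the eigenbasis, then for $s>0$,

$$\mathbb Ee^{-sR_i^2}=\prod_m\frac{\exp\{-s|\zeta_m|^2/(1+s\gamma_m)\}}{1+s\gamma_m}\le\min\Big\{\frac1{1+s\sigma_i^2},\ \exp\Big(-\frac{s\sigma_i^2}{1+s\ell_i}\Big)\Big\}.$$

The first bound uses $e^{-y}\le1/(1+y)$, and the second uses $\ln(1+y)\ge y/(1+y)$.

Integrating the first bound against $s^{-1/4}ds$ gives $\mathbb E(\sigma_i/R_i)^{3/2}\le C$. The second, with $s=1/\ell_i$, gives $\mathbb P(R_i\le\sigma_i/2)\le e^{-b_i/4}$. By Eq. (A.5) and Hölder's inequality with exponents $6$, $3/2$, $6$,

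$$\mathbb E\Big[\frac{Y_i}{R_i}1_{\{R_i\le\sigma_i/2\}}\Big]\le C\sqrt\omega\,e^{-b_i/24}.$$

These terms sum to at most $C\sqrt\omega$ by Eq. (A.4). When $R_i>\sigma_i/2$, one has $Y_i/R_i\le2Y_i/\sigma_i$. Equations (A.3) and (A.6) now give Eq. (A.2). ∎

## Appendix B. Proof of Proposition 2

Take $\alpha=1$, and write $A=2\bar A/(2+\nu)$ and $Q=Q(\hat t)$. Given the noise, $\bar A$ has mean $1+\nu_w$ and variance at most $(1+2\nu_w)\max_kw_k/N$. Hence

$$|A-1|\le\nu/(2+\nu)+o_P(1).$$

Since $\|\tilde{\mathbf c}\|=AQ$, Eq. (A.1) gives

$$\|\mathbf c\|^2-\|\tilde{\mathbf c}-\mathbf c\|^2=2AQS_{\hat t}-A^2Q^2\ge\big(1-(A-1)^2\big)Q^2-2AQZ .$$

Also $|S^*-Q|\le Z$, and $Z/S^*\to0$ in probability by Eq. (A.2). This proves Eq. (5).

For optimality, consider two models. The first has $\alpha^2=1$ and no noise. The second has $\alpha^2=1/(1+\nu)$, and $\mathbf e$ has independent centred circular Gaussian entries of variance $\nu\alpha^2$. Both satisfy the hypotheses, and in both $\mathbf x$ has independent standard complex Gaussian entries.

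Given $\mathbf x$, the source equals $\alpha^2\mathbf V\mathbf x$ plus a centred Gaussian term with covariance at most $\mathbf I$. For any estimator, put $\gamma=\|\tilde{\mathbf c}\|/\|\mathbf x\|$. Its error reduction is then at most

$$\|\mathbf x\|^2\big\{2\gamma(\alpha^2+o_P(1))-\gamma^2\big\}.$$

Taking $t=0$ shows that $\alpha^2(S^*)^2\ge\|\mathbf x\|^2(\alpha^4-o_P(1))$.

Every value of $\gamma$ satisfies $|\gamma/\alpha^2-1|\ge\nu/(2+\nu)$ in one of the two models. Since $\gamma$ has the same law in both, this event has probability at least $1/2$ in one of them. On that event the fraction achieved is at most $1-\nu^2/(2+\nu)^2+o_P(1)$. ∎

## Appendix C. Proof of Proposition 3

Take $\alpha=1$ throughout.

**(a)** Choose indices $k_j$ with $\lambda_{k_j}=t_j$. Let $\mathbf e^0$ have entry $t_j^{-1/2}$ in position $(k_j,1)$ and zeros elsewhere. Set $\mathbf e=b^2\mathbf e^0+b\boldsymbol\xi$, where $\boldsymbol\xi$ has independent standard complex Gaussian entries, and let $b\to\infty$.

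The posterior mean of $\mathbf c$ is $\mathbf V(\mathbf x-b^2\mathbf e^0)/(1+b^2)$. Every estimator therefore has expected score at most $\sqrt{MN/(1+b^2)}$, which tends to zero. By dominated convergence,

$$\liminf_{b\to\infty}\mathbb ES^*\ge\mathbb E\max_i\langle\mathbf d_i,\mathbf a\rangle,\qquad \mathbf d_i=\frac{\mathbf F_{t_i}\mathbf e^0}{\|\mathbf F_{t_i}\mathbf e^0\|}.$$

The nonzero entries of $\mathbf d_i$ are proportional to $\sqrt{t_it_j}/(t_i+t_j)$. This number equals $1/2$ for $j=i$, and is at most $\min\{\sqrt2/3,\,2^{-|i-j|/2}\}$ otherwise. The vector of these numbers has norm at most $3/2$.

For $i\ne j$, entry $i$ of $\mathbf d_i$ thus exceeds its entry $j$ by a positive absolute constant, and the reverse holds for $\mathbf d_j$. Hence $\|\mathbf d_i-\mathbf d_j\|\ge C^{-1}$. Sudakov's inequality proves the claim for large finite $b$ when $L\ge2$.

When $L=1$ the claim is that the expected loss is nonnegative. This holds with no noise, because then $S^*=\|\mathbf a\|$ is the norm of the posterior mean.

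**(b)** Fix an integer $m$ with $Nm\ge24$. Split the modes into blocks $i=0,\dots,L-1$, with $\lambda_k=\Lambda^{-i}$ on block $i$. Their sizes $m_i$ and variances $z_i$ are

$$m_0=m,\quad z_0=1,\qquad m_i=2^{i-1}m,\quad z_i=3\cdot2^{i-1}\quad(i\ge1).$$

On block $i$, let $\mathbf e$ have independent centred circular Gaussian entries of variance $z_i-1$. The law of $(\mathbf a,\mathbf x)$ does not depend on $\Lambda$, and the SNR tends to infinity with $\Lambda$.

Normalize each filter so that its value $f_0$ on block 0 is 1. Its value on block $i$ then satisfies

$$1/f_i-1=(\Lambda^i-1)\,t/(1+t).$$

As $\Lambda\to\infty$, this family converges in Hausdorff distance to the *step filters* $(j,\phi)$, with $0\le j\le L-2$ and $0\le\phi\le1$. Such a filter equals 1 on blocks $0,\dots,j$, equals $\phi$ on block $j+1$, and vanishes afterwards.

Let $S(f)$ be the score of filter $f$, and let $T(f)=\mathbb E(S(f)\mid\mathbf x)$. Every rule loses at least $\mathbb E\max S-\mathbb E\max T$. Both functions are continuous on $\{f_0=1,\ 0\le f\le1\}$ and have integrable bounds. It therefore suffices to treat step filters.

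For a step filter,

$$\sum_im_if_i=m2^j(1+\phi),\qquad \sum_im_iz_if_i^2=m4^j(1+3\phi^2). \tag{C.1}$$

Let $G_i$ be the squared norm of block $i$ of $\mathbf x$, divided by $Nm_iz_i$. The conditional mean of $\mathbf a$ on that block is $\mathbf x/z_i$, so

$$T(f)=\sqrt N\,\frac{\sum_im_if_iG_i}{(\sum_im_iz_if_i^2G_i)^{1/2}}.$$

If all $G_i=1$, Eq. (C.1) shows that the maximum is $\mu=2\sqrt{Nm/3}$. It is attained at $\phi=1/3$ for *every* $j$.

Since $\sum_i\mathrm{Var}\,G_i\le3/(Nm)$, the event

$$\max_i|G_i-1|\le\delta:=\sqrt{6/(Nm)}\le1/2$$

has probability at least $1/2$. On it, $\max T\le\mu(1+3\delta)$, and each filter $(j,1/3)$ has $T\ge\mu(1-2\delta)$. These $L-1$ filters are thus within $5\delta\mu<15$ of the maximum.

Given $\mathbf x$, their fluctuations $S-T$ are centred and jointly Gaussian. On the same event, the solution for $(j,1/3)$ has a fraction at least $(1-\delta)/(4(1+\delta))\ge1/12$ of its energy in block $j+1$. The earlier solutions vanish on that block, where the conditional variance of each source entry is at least $2/3$. Any two fluctuations therefore have a difference of variance at least $1/36$.

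By Sudakov's inequality, the conditional loss on this event is at least $C^{-1}\sqrt{\ln(L-1)}-15$. Elsewhere it is nonnegative. This proves the bound for large $L$. The filter $(0,0)$ shows that $\mathbb ES^*$ tends to infinity with $m$.

**(c)** Use the same arrays with $L=J^2$ blocks, grouped into $J$ windows of $J$ consecutive blocks. In model $w$, let $\boldsymbol\Sigma$ be diagonal, equal to $\theta$ on window $w$ and to 1 elsewhere. On block $i$, give the noise the variance $\theta z_i-\Sigma_{kk}\ge0$. The data have the same law in all $J$ models.

As $N\to\infty$, the law of large numbers and the bound $|S|\le\|\mathbf a\|$ give

$$\mathbb E\sup_f\Big|\frac{S(f)}{\sqrt N}-\frac{\sum_im_if_i}{(\theta\sum_im_iz_if_i^2)^{1/2}}\big(1+(\theta-1)\pi_w(f)\big)\Big|\to0 .$$

Here $\pi_w(f)$ is the share of $\sum_im_if_i$ in window $w$. Put $\mu'=2\sqrt{m/(3\theta)}$. The next two bounds hold up to errors that vanish as first $N$ and then $\Lambda$ tend to infinity.

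Since $\sum_w\pi_w=1$, the expected score of any rule, averaged over the models, is at most $\sqrt N\mu'(1+(\theta-1)/J)$. In model $w$, the step filter with $\phi=1/3$ on the last block of the window has $\pi_w\ge1-2^{1-J}$. Hence $\mathbb ES^*\ge\sqrt N\mu'\theta(1-2^{1-J})$. Choosing $J$ and then $\Lambda$ large proves the claim. ∎

## Appendix D. Proof of Proposition 4

**(a)** At a minimizer $t$ of $\Psi$,

$$\lambda_g\|\hat{\mathbf c}_t\|^2\le\lambda_g\sum_kf_k(t)\|\mathbf x_k\|^2\le\Psi(t)\le\Psi(\infty)=\|\mathbf p\|^2 .$$

**(b)** We first show that all three criteria select $f_l\ge1/2$ whenever $\mathbf x\ne\mathbf 0$ and

$$\|\mathbf x_l\|^2\ge2M\sum_{k\ne l}\|\mathbf x_k\|^2. \tag{D.1}$$

For the Bayesian criteria, this follows from

$$\Psi(t)\ge tf_l\|\mathbf x_l\|^2=(1-f_l)\lambda_l\|\mathbf x_l\|^2,\qquad \Psi(0)=\lambda_g\|\mathbf x\|^2\le\tfrac12\lambda_l\|\mathbf x_l\|^2 .$$

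The GCV function satisfies

$$\frac{\sum_k(1-f_k)^2\lambda_k\|\mathbf x_k\|^2}{\big(M^{-1}\sum_k(1-f_k)\big)^2}\ \ge\ (1-f_l)^2\lambda_l\|\mathbf x_l\|^2 .$$

Its value at zero is $\lambda_h^2\sum_k\|\mathbf x_k\|^2/\lambda_k$, where $\lambda_h$ is the harmonic mean of the $\lambda_k$. Now $\lambda_h\le\lambda_l/4$, and $\lambda_h\le M\lambda_k$ for all $k$. By Eq. (D.1), the value at zero is at most $(1/16+1/8)\lambda_l\|\mathbf x_l\|^2$. Thus $f_l\ge1/2$ for GCV too.

Take $\alpha=1$ and $b=\|\mathbf e\|=10M^{3/2}N$. If $\|\mathbf a\|\le b/\sqrt{8M}$, then $\|\mathbf x_l\|\ge b/2$ and Eq. (D.1) holds. At the selected parameter, $\|\mathbf F_t\mathbf x\|\ge f_lb/2$, so

$$S_t=\frac{\langle\mathbf F_t\mathbf a,\mathbf a\rangle+f_l\langle\mathbf e,\mathbf a\rangle}{\|\mathbf F_t\mathbf x\|}\le\frac{4\|\mathbf a\|^2}b+2\langle\mathbf e/b,\mathbf a\rangle_+ .$$

Otherwise $S_t\le\|\mathbf a\|\le\sqrt{8M}\,\|\mathbf a\|^2/b$. The variable $\langle\mathbf e/b,\mathbf a\rangle$ is centred Gaussian with variance $1/2$. The expected score is therefore at most

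$$4M^{3/2}N/b+1/\sqrt\pi<1.$$

For rule (2), the claim is immediate from Eqs. (A.1) and (A.2) if $d=0$. If $d\ge1$, take $t=B\lambda_l$. Then $f_l(t)\le1/B$, so $\mathbb E\|\hat{\mathbf c}_t\|^2\le D(t)+N$, while $D(t)\ge Nd/2$. Jensen's inequality gives

$$\mathbb EQ(\hat t)\ge\mathbb EQ(t)\ge\frac{D(t)}{\sqrt{D(t)+N}}\ge\sqrt{Nd/6}.$$

Equations (A.1) and (A.2) finish the proof. ∎

## Appendix E. Proof of Proposition 5

Take $\alpha=1$, and write $f_k=f_k(t_\circ)$ and $g_k=1-f_k$. Then $\|\mathbf x_k\|^2=NG_k/f_k$, where the $G_k$ are independent averages of $N$ standard exponentials. Put

$$\tau=\frac t{t_\circ}-1,\qquad\rho_k=\frac1{1+\tau g_k},\qquad\bar g=\frac{\sum f_kg_k}{\sum f_k},\qquad v=\sum f_k(g_k-\bar g)^2>0 .$$

Since $f_k(t)=f_k\rho_k$, rule (2) minimizes

$$\ln\sum f_k\rho_k^2G_k-2\ln\sum f_k\rho_k .$$

When all $G_k=1$, the Cauchy–Schwarz inequality shows that $\tau=0$ is the unique minimizer, endpoints included. Uniform convergence therefore gives $\hat\tau\to0$ in probability.

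At $\tau=0$, the first derivative is $-2\sum f_k(g_k-\bar g)G_k/\sum f_kG_k$. The second derivative is continuous in $(\tau,G)$, and equals $2v/\sum f_k$ at $\tau=0$, $G_k=1$. The central limit theorem gives

$$N\hat\tau^2\ \longrightarrow\ v^{-2}\sum f_k^2(g_k-\bar g)^2\,\chi_1^2$$

in distribution. Finally,

$$T_{t_\circ}^2-T_{\hat t}^2=N\Big[\sum f_kG_k-\frac{(\sum f_k\rho_kG_k)^2}{\sum f_k\rho_k^2G_k}\Big]_{\tau=\hat\tau}=N\hat\tau^2v\,(1+o_P(1)).$$

Thus $r=\sum f_k^2(g_k-\bar g)^2/v\le\max_kf_k<1$. ∎
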